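# Local Graph Cuts Recover Density Clusters Below the Plug-in Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized PageRank on a neighborhood graph can miss a long, thin density cluster that a plug-in estimator finds easily. We show that a different local algorithm, which grows a seed by repeated minimum cuts within one hop, can outperform plug-in estimation. Suppose a cluster in $\mathbb R^d$, $d\ge2$, has density at least $\lambda$ and thickness $R$. Suppose it is cut off by a valley of width $\sigma\le R$ and relative depth $\epsilon$, whose far side is a union of balls of radius $R$. When tuned to these four parameters, the algorithm recovers the cluster, whatever its diameter or conductance, provided
$$n\lambda\sigma^d\epsilon^2\,\min\{R/\sigma,1/\epsilon\}^{\min\{1,(d-1)/2\}}\gtrsim\log^5 n .$$
Thresholding a uniform-kernel density estimate can fail at every bandwidth when $\log n\lesssim n\lambda\sigma^d\ll\epsilon^{-2}$. We also show that, up to logarithmic factors, the minimax threshold for this class is $n\lambda\sigma^d\epsilon^2(R/\sigma)^{(d-1)/2}\asymp1$ in every dimension. The local algorithm is therefore optimal up to logarithms when $d\in\{2,3\}$ and $R\le\sigma/\epsilon$.

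## 1 Local recovery of density clusters.

Let $X=\{x_1,\dots,x_n\}$ be drawn independently from a distribution $\mathbb P$ with density $f$ on $\mathbb R^d$, where $d\ge2$ and $n\ge3$. The graph $G_{n,r}$ joins sample points at distance at most $r$. For $\mathcal A\subset\mathbb R^d$, write $\mathcal A[X]=\mathcal A\cap X$ and $\mathcal A_t=\{x:\operatorname{dist}(x,\mathcal A)\le t\}$. Balls $B(x,t)$ are closed, and $\nu_d$ is the volume of the unit ball.

Green, Balakrishnan and Tibshirani [1] asked which density clusters a local algorithm on $G_{n,r}$ can find. They proved that personalized PageRank (PPR) finds compact clusters and can miss long, thin ones. They expected other methods that approximate the minimum normalized cut to fail as well, and noted that plug-in density clustering has no such difficulty. In that account, sensitivity to geometry is a cost. We show that it can be turned into a statistical gain.

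Fix $\lambda>0$, $0<\epsilon\le\frac12$ and $0<\sigma\le R$. We consider triples $(f,\mathcal C,\mathcal B)$ satisfying two conditions.

**(A1) Thick cluster.** The set $\mathcal C$ is nonempty and connected, and $f\ge\lambda$ on $\mathcal C_R$.

**(A2) Valley.** We have $\operatorname{dist}(\mathcal C,\mathcal B)>2R+\sigma$, and $f\le(1-\epsilon)\lambda$ on $\mathcal V:=\mathcal B_{R+\sigma}\setminus\mathcal B_R$.

The set $\mathcal B$ may be a rival cluster, everything beyond a surrounding valley, or empty. The density need not be continuous or bounded, and the sets may have any topology.

The $(\sigma,\epsilon)$-separation condition of Chaudhuri and Dasgupta [2] implies (A1)–(A2) with both lengths equal to $\sigma/2$. Taking $R\gg\sigma$ describes a thick cluster behind a thin valley that bends gently.

### 1.1 Upper bound for local cuts.

For $S\subset X$, let $\operatorname{cut}(S)$ count the edges leaving $S$, let $\operatorname{vol}(S)$ be the sum of its degrees, and let $N(S)$ be $S$ together with its neighbors. Define
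$$E(S)=\beta\operatorname{cut}(S)-\operatorname{vol}(S)+\theta|S|.$$

**Algorithm 1.** *Input:* $G_{n,r}$, a seed $v$, and parameters $\beta\in[0,1]$, $\theta>0$, $j_0\in\mathbb N$.

1. Let $S_0$ be the set of vertices within $j_0$ hops of $v$.
2. Let $S_{t+1}$ minimize $E(S)$ subject to $S_t\subset S\subset N(S_t)$.
3. If $E(S_{t+1})<E(S_t)$, repeat step 2. Otherwise return $\widehat C=S_t$.

Each round is one minimum $s$–$t$ cut computation on $N(S_t)\setminus S_t$, and there are at most $|\widehat C|$ rounds. The algorithm uses no coordinates and reads only the adjacency lists of $N(\widehat C)$.

**Theorem 1.** *There are constants $b,C_0$, depending only on $d$, with the following property. Assume (A1)–(A2), put $q=\min\{R/\sigma,1/\epsilon\}$, and run Algorithm 1 with*
$$r=\sigma/b,\qquad \beta=\epsilon q,\qquad \theta=(1-\epsilon/2)\,n\lambda\nu_dr^d,\qquad j_0=\lfloor R/(2r)\rfloor .$$
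*If*
$$n\lambda\sigma^d\epsilon^2\,q^{\min\{1,(d-1)/2\}}\ge C_0\log^5n,\tag{1}$$
*then with probability at least $1-1/n$, simultaneously for every seed $v\in\mathcal C[X]$,*
$$\mathcal C_{R-3r}[X]\subset\widehat C\qquad\text{and}\qquad\widehat C\cap\mathcal B_{R+3r}=\emptyset .$$

When $q$ is large, (1) allows $n\lambda\sigma^d\epsilon^2\ll1$. The drop in expected degree across the valley is then much smaller than the standard deviation of a degree. Informally, the cut term makes the boundary of $S_t$ move in nearly flat plates of diameter $\sigma\sqrt q$, and each plate pools the degrees along it. The restriction to one hop stops the boundary from jumping over the valley.

### 1.2 Comparison with the lower bound for PPR.

The hard case in [1] consists of three adjacent $a\times\rho$ rectangles. The outer two have density $\lambda$, and the middle one has density $\epsilon_0\lambda$. With the tuning considered there, PPR fails from many seeds once $\epsilon_0\gg(a/\rho)^{1/4}$, up to logarithms.

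Suppose $\epsilon_0\le\frac12$, fix $\delta\le a/4$, and call the left rectangle $\mathcal R$. Take $R=\sigma=\delta$ and $\epsilon=\frac12$. Let $\mathcal C$ be $\mathcal R$ shrunk by $\delta$, and let $\mathcal B=\{x:\operatorname{dist}(x,\mathcal R)\ge3\delta\}$. Then (A1)–(A2) hold. If $n\lambda\delta^2\ge4C_0\log^5n$, Algorithm 1 started anywhere in $\mathcal C[X]$ errs only within $2\delta$ of $\partial\mathcal R$. This holds for every aspect ratio $\rho/a$.

The recovery guarantees for local graph clustering known to us do not cover this case. They compare the normalized cut of the target with its internal connectivity [1, 3, 4], assume a planted random graph [5], or require the target to be a metric ball around the seeds [6]. Independence of the diameter is not itself new: with $\beta=0$, Algorithm 1 is essentially DBSCAN [7]. The new content of Theorem 1 is the factor involving $q$.

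Iterated minimum cuts in a band around the current boundary have been used in image segmentation [8]. For $\beta=1$, the single-vertex version of step 2 is bootstrap percolation, studied on geometric graphs in [9]. The picture of a stiff front averaging over disorder comes from collective pinning in physics [10]. Our proof adapts nonlocal calibrations [11] and the dyadic averaging used in optimal matching [12].

### 1.3 Sample complexity.

Say that an estimator $\widehat C(X,v)$ *succeeds* if $\mathcal C[X]\subset\widehat C$ and $\widehat C\cap\mathcal B=\emptyset$ for every $v\in\mathcal C[X]$. Put
$$\mathsf S=n\lambda\sigma^d\epsilon^2(R/\sigma)^{(d-1)/2}.$$

**Theorem 2.** *There are constants $c,C$, depending only on $d$, such that the following hold.*

*(a) If $\mathsf S\ge C\log n$, an estimator that uses the coordinates and knows $(\lambda,\epsilon,\sigma,R)$ succeeds with probability at least $1-1/n$ on every triple satisfying (A1)–(A2).*

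*(b) Let $\delta_0=c\log^{-(d+6)}(eR/\sigma)$. If $1/n\le\lambda R^d\le\delta_0$ and $\mathsf S\le\delta_0$, every estimator fails with probability at least $1/3$ on some triple satisfying (A1)–(A2).*

Condition (A1) already forces $\lambda R^d\le1/\nu_d$, so the upper restriction on $\lambda R^d$ in (b) costs only a logarithmic factor.

Next, let $\hat f_h(x)=|X\cap B(x,h)|/(n\nu_dh^d)$ be the uniform-kernel density estimate.

**Theorem 3.** *There are constants $c,C$, depending only on $d$, such that for all $\epsilon,\sigma,R$ some triple satisfying (A1)–(A2), with $c\le\lambda R^d\le C$, has the following property. Suppose*
$$C\log n\le n\lambda\sigma^d\le c\,\epsilon^{-2}.$$
*Then for each $h>0$, with probability at least $4/5$, no connected component of any upper level set of $\hat f_h$ both contains $\mathcal C$ and misses $\mathcal B$.*

By contrast, the proof of Theorem 1 shows that the $r$-expansion of $\widehat C$ is a connected set that contains $\mathcal C$ and misses $\mathcal B$.

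- The classical threshold for density clustering is $n\lambda\sigma^d\epsilon^2\asymp1$, up to logarithms, and it is minimax over $(\sigma,\epsilon)$-separated clusters [2]. Theorem 2 shows that thickness and a gently bending valley lower the required sample size by the factor $(R/\sigma)^{(d-1)/2}$.
- For $d\in\{2,3\}$ and $R\le\sigma/\epsilon$, condition (1) reads $\mathsf S\ge C_0\log^5n$, so Algorithm 1 is optimal up to logarithms. For example, take $R$ and $\lambda$ fixed and $\epsilon\asymp\sigma$. Ignoring logarithms, it resolves valleys of width $n^{-2/7}$ in the plane and $n^{-1/4}$ in three dimensions. The plug-in estimator needs widths $n^{-1/4}$ and $n^{-1/5}$.
- The length $\sqrt{\sigma R}$ is familiar from boundary estimation and filament detection [13, 14]. Statistical tests for gaps between clusters appear in [15].
- Our guarantee for Algorithm 1 falls short of the minimax threshold when $R\gg\sigma/\epsilon$, and when $d\ge4$ and $R\gg\sigma$. It assumes tuning matched to the four parameters. We do not know whether iterated PPR sweeps can replace the minimum cuts.

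## 2 Proof of Theorem 1.

The proof has four steps.

1. Deleting non-initial vertices from an iterate cannot lower its energy. Adding neighbors to the output cannot lower its energy either.
2. The sample is compared with two homogeneous Poisson processes, one in the cluster and one in the valley.
3. For a homogeneous process, we prove an inequality that holds for all subsets of a spherical shell.
4. We apply this inequality to balls centered in $\mathcal C$ to prove growth, and to balls centered in $\mathcal B$ to prove that growth stops.

Rescale so that $r=1$ and $\sigma=b\ge100$. We may assume $\mathcal C$ and $\mathcal B$ are closed. Write $m=d-1$, $L=\log n$ and $k_0=n\lambda\nu_d$. Constants $c,C$ depend only on $d$. We fix $b$ in Section 2.3 and choose $C_0$ last.

Condition (1) becomes
$$k_0\epsilon^2q^{\min\{1,m/2\}}\ge C_1L^5,\tag{2}$$
where $C_1$ is as large as we please. Since $\mathcal C_R$ contains a ball of radius $R$, we have $k_0R^d\le n$. Together with $q\le1/\epsilon$ and $q\le R/b$, this gives
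$$k_0\ge C_1qL^5,\qquad\beta^2k_0\ge C_1L^5,\qquad n\epsilon^2\ge C_1L^5.\tag{3}$$
In particular, $n$ is large.

### 2.1 Minimality of the iterates.

For disjoint point sets $A,A'$, let $e(A,A')$ count the pairs in $A\times A'$ at distance at most $1$. Let $e(A)$ count such unordered pairs within $A$. For disjoint $S,D\subset X$,
$$E(S\cup D)-E(S)=\theta|D|-2e(D)-(1-\beta)\,e(D,X\setminus D)-2\beta\,e(D,S).\tag{4}$$
Because $0\le\beta\le1$, the right side can only decrease when either $S$ or $X$ is enlarged.

**Lemma 1.** *If $S_0\subset S\subset S_t$, then $E(S)\ge E(S_t)$. If $\widehat C\subset S\subset N(\widehat C)$, then $E(S)\ge E(\widehat C)$.*

*Proof.* The second claim is the stopping rule. For the first, use induction on $t$. If $S_0\subset S\subset S_{t+1}$, submodularity of the cut gives
$$E(S)+E(S_t)\ge E(S\cup S_t)+E(S\cap S_t)\ge E(S_{t+1})+E(S_t).$$
The last step uses the minimality of $S_{t+1}$ and the induction hypothesis. □

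### 2.2 Reduction to homogeneous processes.

Let $\Pi$ be a unit-rate Poisson process on $\mathbb R^d\times(0,\infty)$. For a function $g\geq 0$, set $\Pi(g)=\{x:(x,y)\in\Pi\text{ for some }y\le g(x)\}$. We realize the sample as $X=\Pi(Tf)$, where $T$ is the first time at which this set has $n$ points. Then $T$ is a sum of $n$ independent standard exponential variables. Put
$$k^+=(1-\epsilon/8)k_0,\qquad k^-=(1-7\epsilon/8)k_0,\qquad Y^\pm=\Pi(k^\pm/\nu_d).$$
Thus $Y^\pm$ is homogeneous with mean degree $k^\pm$, and $\pm(k^\pm-\theta)=3\epsilon k_0/8$.

Let $\mathcal H=\{x:n\mathbb P(B(x,1))\ge\theta/4\}$. This set contains $\mathcal C_{R-1}$. Any family of disjoint unit balls centered in $\mathcal H$ has at most $4n/\theta\le n$ members. Fix a lattice $\mathbb L$ of covering radius $1/32$. At most $CnR^d\le Cn^2$ of its points lie within $3R$ of $\mathcal H$.

By (3), the following statements hold together with probability at least $1-n^{-2}$.

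**(E1)** $|T-n|\le\epsilon n/8$. Consequently $Y^+\cap\mathcal C_R\subset X$ and $X\cap\mathcal V\subset Y^-$.

**(E2)** Every sample point of degree at least $\theta/2$ lies in $\mathcal H$.

**(E3)** Every ball of radius $1/8$ centered in $\mathcal C_{R-1}$ contains a point of $Y^+$.

**(E4)** Every $u\in X$ has at least $k^+/(1+\beta)$ points of $Y^+\setminus\{u\}$ within distance $1$.

Indeed, (E1) is a gamma tail bound. For (E2), apply a binomial tail bound conditionally on each sample point. For (E3), take a union bound over balls of radius $1/16$ centered at the lattice points counted above. For (E4), use $X\subset\Pi(2nf)$ and the Mecke formula (Section 4): the expected number of violating points of $\Pi(2nf)$ is at most $2ne^{-c\beta^2k_0}$.

### 2.3 Subsets of a spherical shell.

**Lemma 2.** *Let $Y$ be a Poisson process on $\mathbb R^d$ of intensity $k/\nu_d$, where $k_0/2\le k\le k_0$. Let $s\in\{-1,1\}$ satisfy $s(k-\theta)\ge3\epsilon k/8$. Fix $z\in\mathbb R^d$ and $\rho\in[R/9,2R]$. With probability at least $1-n^{-6}$, the following holds.*

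*Suppose $D\subset Y\cap\big(B(z,\rho+\frac12)\setminus B(z,\rho)\big)$ meets $B(z,\rho+\frac14)$. Then there is a ball $B=B(z,\rho+t)$, with $\frac14\le t\le\frac12$, such that $D'=D\cap B$ satisfies*
$$\Gamma(D',B):=s\sum_{u\in D'}(\deg_Y(u)-\theta)+\beta\,(e_{\rm in}-e_{\rm out})>0,$$
*where $e_{\rm in}=e(D',(Y\cap B)\setminus D')$ and $e_{\rm out}=e(D',Y\setminus B)$.*

*Proof.* **Layers and cells.** Set $\tau(x)=|x-z|-\rho$ and
$$1/w=4\lceil C_2\sqrt{qL}\rceil,$$
where $C_2=C_2(d)$ is fixed at the end of the proof. Define balls $B_j=\{\tau\le jw\}$ and layers $\Lambda_j=B_j\setminus B_{j-1}$.

Project the $2d$ faces of a cube centered at $z$ radially onto each layer. Divide each face into $2^{J_0m}$ congruent subcubes, where $2^{J_0}\asymp\rho$. Their images in a layer are called *cells*. Choose the constant in $2^{J_0}\asymp\rho$ so that any two adjacent cells of a face have union of diameter at most $1$. Each cell has volume of order $w$. A *level-$i$ block* is the union of the $2^{im}$ cells in a dyadic subcube of a face.

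**The mean force.** Let $W(u,y)=\mathbf 1\{0<|u-y|\le1\}$, and define the antisymmetric function
$$\phi(u,y)=W(u,y)\operatorname{sign}\big(\tau(y)-\tau(u)\big)\,\mathbf 1\{|\tau(y)-\tau(u)|>w\}.$$
For $u$ in the shell, write
$$s(\deg_Y(u)-\theta)-\beta\sum_{y\in Y}\phi(u,y)=\bar g(u)+\xi(u),$$
where
$$\bar g(u)=s(k-\theta)-\frac{\beta k}{\nu_d}\int\phi(u,y)\,dy .$$

On $B(u,1)$, the increment $\tau(y)-\tau(u)$ differs from $\nabla\tau(u)\cdot(y-u)$ by at most $C/\rho$. Replacing it by this linear function changes $\phi$ only on two slabs of width $C/\rho$. After the replacement, the integral vanishes by symmetry. Hence $|\int\phi(u,y)\,dy|\le C/\rho$. Since $\beta/\rho\le9\epsilon/b$, we can fix $b$ so that
$$\bar g(u)\ge\epsilon k/4.\tag{5}$$

**The noise in one layer.** Lemma 3 in Section 4 shows that, with probability at least $1-n^{-6}$, the following hold in all layers $1\le j\le1/(2w)+1$.

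1. Each cell $Q$ contains $N_Q\in[ckw,Ckw]$ points of $Y$.
2. $|\xi(u)|\le CL\sqrt k$ at every point of $Y$.
3. The average of $\xi$ over the points of $Y$ in any level-$i$ block is at most $CL\sqrt k\,2^{-im/2}$ in absolute value.

The rest of the argument is deterministic on this event. We claim that for every such layer $\Lambda$ and every $A\subset Y\cap\Lambda$,
$$\Big|\sum_{u\in A}\xi(u)\Big|\le\beta\,\partial(A)+\frac{\epsilon k}8|A|,\qquad\text{where }\partial(A):=e\big(A,(Y\cap\Lambda)\setminus A\big).\tag{6}$$

Let $\chi$ be the indicator of $A$ on $Y\cap\Lambda$. Let $\chi_i$ be its average over the points in each level-$i$ block, and write $a_Q=|A\cap Q|/N_Q$. Points in equal or adjacent cells are neighbors, so
$$\partial(A)\ge c(kw)^2\Big(\sum_Qa_Q(1-a_Q)+\sum_{Q\sim Q'}|a_Q-a_{Q'}|\Big).$$
The first sum gives $\|\chi-\chi_0\|_1\le C\partial(A)/(kw)$, where the norm is a sum over points.

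Within a level-$i$ block, join each ordered pair of cells by changing one coordinate at a time. Each adjacent pair is used at most $C2^{i(m+1)}$ times. Therefore
$$\|\chi_0-\chi_i\|_1\le Ckw\,2^{-im}\sum_{\text{blocks}}\ \sum_{Q,Q'\text{ in the block}}|a_Q-a_{Q'}|\le\frac{C2^i\partial(A)}{kw}.$$

Choose $J$ with $\sqrt q\le2^J<2\sqrt q$. Then $J\le J_0$, because $\rho\ge bq/9$. Decompose
$$\chi=(\chi-\chi_0)+\sum_{i<J}(\chi_i-\chi_{i+1})+\chi_J .$$
The function $\chi_i-\chi_{i+1}$ is constant on level-$i$ blocks, and $\|\chi_J\|_1=|A|$. Properties 2 and 3 now give
$$\Big|\sum_{u\in A}\xi(u)\Big|\le\frac{CL}{w\sqrt k}\Big(\sum_{i=0}^J2^{i(1-m/2)}\Big)\partial(A)+CL\sqrt k\,q^{-m/4}|A|.$$

The sum over $i$ is at most $Cq^{1/4}$ if $m=1$, and at most $CL$ if $m\ge2$. So the first coefficient is at most $\beta=\epsilon q$ provided
$$k\epsilon^2q^{1/2}\ge CL^3\quad(m=1),\qquad k\epsilon^2q\ge CL^5\quad(m\ge2).$$
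The second coefficient is at most $\epsilon k/8$ provided $k\epsilon^2q^{m/2}\ge CL^2$. All of these follow from (2), which proves (6).

**Summing over layers.** Fix $j\le1/(2w)$. Take $B=B_j$ and $D'=D\cap B_j$, and write $M_j=|D'|$. By antisymmetry of $\phi$,
$$e_{\rm in}-e_{\rm out}+\sum_{u\in D'}\sum_{y\in Y}\phi(u,y)=\sum_{\substack{u\in D'\\y\in(Y\cap B_j)\setminus D'}}(W+\phi)(u,y)-\sum_{\substack{u\in D'\\y\in Y\setminus B_j}}(W-\phi)(u,y).$$

The terms of the first sum on the right are nonnegative, and $\phi$ vanishes on pairs in the same layer. That sum is therefore at least $\sum_{i\le j}\partial(D\cap\Lambda_i)$.

A term of the second sum can be nonzero only if $u\in\Lambda_j$ and $y\in\Lambda_{j+1}$. By property 1, that sum is at most $Ckw(M_j-M_{j-1})$.

Combining these bounds with (5) and (6),
$$\Gamma(D\cap B_j,B_j)\ge\frac{\epsilon k}8M_j-C\beta kw\,(M_j-M_{j-1}).\tag{7}$$
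The constant in (7) does not depend on $C_2$.

Suppose the left side of (7) is nonpositive for every $j$ with $1/(4w)<j\le1/(2w)$. Since $\beta=\epsilon q$, we get $M_{j-1}\le e^{-c/(qw)}M_j$ for each such $j$. Property 1 gives $M_{1/(2w)}\le Ck\rho^m\le Cn$. Hence
$$M_{1/(4w)}\le Cn\exp\{-c/(4qw^2)\}<1$$
once $C_2$ is large. This contradicts the assumption that $D$ meets $B(z,\rho+\frac14)$. □

We apply Lemma 2 to $(Y^+,+1)$ and $(Y^-,-1)$, for all centers in $\mathbb L$ within $3R$ of $\mathcal H$ and all radii in $\frac1{32}\mathbb Z\cap[R/9,2R]$. There are at most $Cn^3$ choices. So, with probability at least $1-1/n$, all these conclusions hold together with (E1)–(E4). We work on this event from now on.

Given a center $z$ and a radius $\rho$, choose $z'\in\mathbb L$ with $|z-z'|\le\frac1{32}$, and $\rho'\in\frac1{32}\mathbb Z\cap(\rho-\frac1{16},\rho-\frac1{32}]$. Then
$$B(z',\rho')\subset B(z,\rho),\qquad B(z,\rho+\tfrac18)\subset B(z',\rho'+\tfrac14),\qquad B(z',\rho'+\tfrac12)\subset B(z,\rho+\tfrac12).\tag{8}$$

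### 2.4 The output contains the cluster.

Fix a seed $v\in\mathcal C[X]$ and a sample point $u\in B(v,R/8)$. Subdivide the segment from $v$ to $u$ into pieces of length at most $3/4$. By (E3) and (E1), each intermediate point is within $1/8$ of a sample point. This gives a path of at most $R/6+1\le j_0$ hops. Hence $X\cap B(v,R/8)\subset S_0$.

We claim that for $z\in\mathcal C$ and $R/8\le\rho\le R-2$,
$$Y^+\cap B(z,\rho)\subset\widehat C\quad\Longrightarrow\quad Y^+\cap B(z,\rho+\tfrac18)\subset\widehat C.\tag{9}$$

Suppose not. Take $z',\rho'$ as in (8), and put $D=(Y^+\cap B(z',\rho'+\frac12))\setminus\widehat C$. Lemma 2 supplies $B$ and $D'=D\cap B$ with $\Gamma(D',B)>0$.

The set $D'$ and all its $Y^+$-neighbors lie in $\mathcal C_R$, so they belong to $X$. By (E3), each point of $D'$ has a neighbor in $Y^+\cap B(z',\rho')$. Thus $D'\subset N(\widehat C)$. Moreover $(Y^+\cap B)\setminus D'\subset\widehat C$. By (4),
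$$\begin{aligned}E(\widehat C\cup D')-E(\widehat C)&\le\theta|D'|-2e(D')-(1-\beta)(e_{\rm in}+e_{\rm out})-2\beta e_{\rm in}\\&=-\Gamma(D',B)<0.\end{aligned}$$
This contradicts Lemma 1 and proves (9).

Repeated use of (9) gives $Y^+\cap B(v,R-2)\subset\widehat C$. Taking $\rho=R-2$ in (9) transfers this inclusion from a center $z\in\mathcal C$ to every center in $\mathcal C$ within $1/8$ of $z$. Since $\mathcal C$ is connected, $Y^+\cap\mathcal C_{R-2}\subset\widehat C$.

Finally, suppose $u\in\mathcal C_{R-3}[X]\setminus\widehat C$. All $Y^+$-neighbors of $u$ belong to $\widehat C$. By (E4) and (4), we have $u\in N(\widehat C)$, and adding $u$ changes $E$ by at most $\theta-k^+<0$. This again contradicts Lemma 1. Therefore $\mathcal C_{R-3}[X]\subset\widehat C$.

### 2.5 The output does not cross the valley.

The initial set lies in $\mathcal C_{R/2}$, so it is disjoint from $\mathcal B_{R+\sigma}$. Let $S$ be any iterate. We claim that for $R+2\le\rho\le R+3$,
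$$S\cap\mathcal B_\rho=\emptyset\quad\Longrightarrow\quad S\cap\mathcal B_{\rho+1/8}=\emptyset.\tag{10}$$

Suppose instead that $u\in S\cap B(z,\rho+\frac18)$ for some $z\in\mathcal B$. Since $u\notin S_0$, Lemma 1 and (4) give $\theta\le(1+\beta)\deg(u)$. By (E2), $u\in\mathcal H$. Hence Lemma 2 is available at the pair $z',\rho'$ from (8).

Put $D=S\cap B(z',\rho'+\frac12)$. This set lies in $\mathcal B_{\rho+1/2}\setminus\mathcal B_\rho$. It is therefore disjoint from $S_0$, and its $1$-expansion lies in $\mathcal V$. By (E1), $D$ and all its sample neighbors belong to $Y^-$.

Lemma 2, with $s=-1$, supplies $B$ and $D'=D\cap B$ with $\Gamma(D',B)>0$. Since $S\setminus D'$ lies outside $B$, formula (4) gives
$$\begin{aligned}E(S)-E(S\setminus D')&\ge\theta|D'|-2e(D')-(1-\beta)(e_{\rm in}+e_{\rm out})-2\beta e_{\rm out}\\&=\Gamma(D',B)>0.\end{aligned}$$
This contradicts Lemma 1 and proves (10).

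If $S_t$ misses $\mathcal B_{R+3}$, then $S_{t+1}\subset N(S_t)$ misses $\mathcal B_{R+2}$. Eight applications of (10) show that $S_{t+1}$ also misses $\mathcal B_{R+3}$. Induction on $t$ completes the proof of Theorem 1. □

## 3 Proofs of the sample complexity bounds.

We return to the original units and keep $m=d-1$.

### 3.1 Proof of Theorem 2(a).

A *plate* with center $p$ and unit normal $e$ is the set
$$\{p+te+y:\ |t|\le\sigma/8,\ y\perp e,\ |y|\le\sqrt{\sigma R}/4\}.$$
All plates have the same volume $V\asymp\sigma(\sigma R)^{m/2}$. Call $z$ *good* if every plate inside $B(z,R)$ contains at least $(1-\epsilon/2)n\lambda V$ sample points. The estimator returns the sample points in the connected component of the good set that contains $v$.

Plates form a class of bounded VC dimension, and $n\lambda V\epsilon^2\asymp\mathsf S$. By (12) below, with probability at least $1-1/n$, every plate in $\mathcal C_R$ passes the count test and every plate in $\mathcal V$ fails it. In particular, all points of $\mathcal C$ are good.

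Now suppose $\operatorname{dist}(z,\mathcal B)=2R$. Let $z_1$ be a nearest point of $\overline{\mathcal B}$, and put $e=(z_1-z)/(2R)$. Every point $x$ of the plate with center $z+(R-\sigma/2)e$ and normal $e$ satisfies
$$|x-z|^2\le(R-\tfrac38\sigma)^2+\tfrac1{16}\sigma R<R^2,\qquad|x-z_1|^2\le(R+\tfrac58\sigma)^2+\tfrac1{16}\sigma R\le(R+\sigma)^2.$$
So this plate lies in $B(z,R)\cap\mathcal V$, and $z$ is not good. The component containing $v$ therefore contains $\mathcal C$ and stays at distance greater than $2R$ from $\mathcal B$. □

### 3.2 Proof of Theorem 2(b).

We construct two priors that are hard to distinguish. Under the first there is no valley, and under the second there is a complete one. Moment matching goes back to [16]. The valley is routed around rare defects, in the spirit of Lipschitz percolation [17].

Put $K=R/\sigma$ and
$$H=\lceil C_3\log(eK)\rceil,\qquad A=14e\,3^mH,\qquad U=AH^2,$$
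where $C_3=C_3(d)$ is large. The constant $c$ in the theorem is chosen afterward.

**Matching moments.** Take nodes $y_i=Ai^2$ for $0\le i\le H$. Let $\omega_i$ be the value at $-1$ of the $i$th Lagrange basis polynomial. Then $P(-1)=\sum_i\omega_iP(y_i)$ for every polynomial $P$ of degree at most $H$. We have $\omega_0>0$, and for $i\ge1$,
$$|\omega_i|\le\frac1{Ai^2}\cdot\frac{2(H!)^2}{(H-i)!\,(H+i)!}\prod_{j=1}^H\Big(1+\frac1{Aj^2}\Big)\le\frac4{Ai^2}.$$
Let $\mu_0$ and $\mu_1$ be the probability measures proportional to $\sum_i\omega_i^+\delta_{y_i}$ and $\delta_{-1}+\sum_i\omega_i^-\delta_{y_i}$. Their first $H$ moments agree. The measure $\mu_0$ is supported on $[0,U]$, while $\mu_1(\{-1\})\ge1-7/A$.

**The densities.** Write points as $(y,t)\in\mathbb R^m\times\mathbb R$. Let $\mathcal X=[-\Omega,\Omega]^d$ with $\Omega=20HR$. Divide the slab $\mathcal X\cap\{0\le t<4\sigma H\}$ into $H$ layers of height $4\sigma$, and into columns whose bases have side
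$$\ell=2\Omega/\lceil2\sqrt K\rceil\asymp H\sqrt{\sigma R}.$$
There are $M\le(3\sqrt K)^m$ columns. We take $C_3$ large enough that $MH2^{-H}\le0.01$.

Give the $MH$ cells independent labels $Z$, all drawn from $\mu_0$ or all from $\mu_1$. Set $f=\lambda(1+\epsilon Z)$ on each cell and $f=\lambda$ on the rest of $\mathcal X$.

For each cell, place a congruent companion cell in $\{t<-2\Omega\}$, with density $\lambda(1+\epsilon U-\epsilon Z)$. The total mass does not depend on the labels, and is at most $C\lambda R^dH^{d+3}\le1$. Put the remaining mass on a further fixed set in $\{t<-2\Omega\}$.

Let $\mathcal C^\pm$ be the balls of radius $HR$ centered at $(0,\pm10HR)$. Since $n\lambda R^d\ge1$, each contains a sample point with probability at least $0.99$. Under $\mu_0$ we have $f\ge\lambda$ on $\mathcal X$. So (A1)–(A2) hold with $\mathcal C$ the convex hull of $\mathcal C^+\cup\mathcal C^-$ and $\mathcal B=\emptyset$.

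**A valley under $\mu_1$.** Call a cell *defective* if $Z\ne-1$. Link two cells if their columns coincide or touch. This graph has maximum degree at most $3^mH$. The probability that it contains a connected set of $H$ defective cells is at most
$$MH\,(e\,3^mH)^H(7/A)^H=MH2^{-H}\le0.01 .$$
Outside this event, each component of defective cells misses at least one layer. Choose such a layer for each component.

Define $\psi_0:\mathbb R^m\to\mathbb R$ as follows. Within distance $\ell/3$ of the column bases of a component, let it equal the mid-height of the chosen layer. Elsewhere let it equal $2\sigma$. This is well defined because the bases of distinct components are at distance at least $\ell$.

Let $\psi$ be a mollification of $\psi_0$ at radius $\ell/6$. Then $2\sigma\le\psi\le4\sigma H-2\sigma$, and
$$\|\nabla^2\psi\|\le CH\sigma/\ell^2\le1/R .$$
Within $\ell/6\ge\sigma$ of the bases of a component, $\psi$ equals the chosen mid-height. Thus the $\sigma$-expansion of the graph of $\psi$ avoids all defective cells, and $f\le(1-\epsilon)\lambda$ on it.

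The Hessian bound implies that $\mathcal O=\{t\ge\psi(y)\}$ is a union of balls of radius $R$. Set $\mathcal B=\{z:B(z,R)\subset\mathcal O\}$, so that $\mathcal B_R=\mathcal O$. Then (A1)–(A2) hold with $\mathcal C=\mathcal C^-$, and $\mathcal C^+\subset\mathcal B$.

**Indistinguishability.** First observe a Poisson process of intensity $2nf$. A cell with label $z$ and its companion have independent counts with means $N(1+\epsilon z)$ and $N(1+\epsilon U-\epsilon z)$, where $N=8n\lambda\sigma\ell^m$. Let $\mathcal L_z$ be their likelihood ratio relative to $z=0$. Direct calculation gives
$$\mathbb E_0[\mathcal L_z\mathcal L_{z'}]=e^{azz'},\qquad a=N\epsilon^2\Big(1+\frac1{1+\epsilon U}\Big).$$
Our assumption on $\mathsf S$ gives $aU^2\le C\,\mathsf S\,H^{d+5}\le1$. Moment matching then yields
$$\mathbb E_0\Big(\int\mathcal L_z\,d(\mu_1-\mu_0)\Big)^2=\sum_{j>H}\frac{a^j}{j!}\Big(\int z^j\,d(\mu_1-\mu_0)\Big)^2\le\frac8{(H+1)!}.$$
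Each pair of cells contributes at most $2^{-H}$ to the total variation distance between the two Poisson mixtures. The distance is therefore at most $0.01$.

The process has at least $n$ points with probability at least $1/2$, and its total count has the same law for all labels. Selecting $n$ of its points at random shows that the two mixtures of $n$-samples are within total variation $0.02$.

Given an estimator, use the first sample point in $\mathcal C^-$ as the seed, and test whether the output meets $\mathcal C^+$. If the estimator failed with probability less than $1/3$ on every admissible triple, the two testing errors would sum to at most $2/3+0.04$. But their sum is at least $0.98$. □

### 3.3 Proof of Theorem 3.

Choose a large constant $C_4$, and then $\Omega=C_5R$ with $C_5$ much larger than $C_4$. Put
$$\mathcal X=B(0,\Omega),\qquad p=-\tfrac34\Omega e_1,\qquad\mathcal K=B(p,\Omega/4).$$
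Let $f$ equal $(1-\epsilon)\lambda$ on $\mathcal X\cap\{-\sigma\le x_1<0\}$, equal $\lambda$ on $\mathcal K$, and equal $4\lambda$ on the rest of $\mathcal X$. Normalization gives $\lambda\asymp R^{-d}$. Conditions (A1)–(A2) hold with
$$\mathcal C=B(0,\Omega-R)\cap\{x_1\le-3R\},\qquad\mathcal B=\{x_1\ge R\}.$$

The segment $I$ from $-3Re_1$ to $Re_1$ joins $\mathcal C$ to $\mathcal B$. A component of the required kind can therefore exist only if
$$\min_I\hat f_h<\min_{\mathcal C}\hat f_h.\tag{11}$$

**Case 1: $h\le C_4\sigma$.** Choose nine translates of $I$ in $\mathcal C$ whose $h$-expansions are disjoint and contained in $\mathcal K$.

Raise $f$ to $\lambda$ on $\mathcal V\cap I_h$, a set of volume at most $C\sigma^d$. Compensate by lowering it by $\epsilon\lambda$ on an equal volume, away from $I_h$, where $f=4\lambda$. The $\chi^2$ divergence between the two densities is at most $C\lambda\sigma^d\epsilon^2$. For small $c$, the two sample laws are within total variation $1/10$.

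Under the modified density, thin the points in $I_h$ to density $\lambda$. This can only lower $\min_I\hat f_h$. After thinning, the minima over the ten segments are exchangeable, so the minimum over $I$ is strictly smallest with probability at most $1/10$. Hence (11) has probability at most $1/5$ under $f$.

**Case 2: $C_4\sigma<h\le3\Omega/2$.** We claim that, for some $\eta=\eta(d)>0$,
$$\mathbb P(B(x,h))\ge(1+\eta)\,\mathbb P(B(p,h))\qquad\text{for all }x\in I.$$

If $h\le\Omega/4$, at least half of $B(x,h)$ has density $4\lambda$, while all of $B(p,h)$ has density $\lambda$. The claim follows in this range.

If $\Omega/4\le h\le3\Omega/2$, put $g=4\cdot\mathbf 1_{\mathcal X}-3\cdot\mathbf 1_{\mathcal K}$. We have
$$|B(0,h)\cap\mathcal X|\ge|B(p,h)\cap\mathcal X|,\qquad|B(0,h)\cap\mathcal K|\le|B(p,h)\cap\mathcal K|.$$
The first inequality is strict for $h>\Omega/4$, and the second is strict at $h=\Omega/4$. By compactness and scaling, $\int_{B(0,h)}g-\int_{B(p,h)}g\ge c'\Omega^d$, with $c'>0$ depending only on $d$. Inserting the valley and moving the center to $x$ changes these integrals by $O(R\Omega^m)$. This proves the claim when $C_5$ is large.

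Since $n\mathbb P(B(p,h))\ge\nu_dn\lambda\sigma^d$, inequality (12) for balls gives $\min_I\hat f_h\ge\hat f_h(p)$ with probability at least $1-1/n\ge4/5$. As $p\in\mathcal C$, this rules out (11).

**Case 3: $h>3\Omega/2$.** Every ball of radius $h$ centered on $I$ contains the entire sample, so (11) is impossible. □

## 4 Concentration inequalities.

We use three standard facts.

- *Mecke formula* [18]. For a Poisson process $Y$ with diffuse intensity measure $\mu$, and $F$ nonnegative or integrable,
$$\mathbb E\sum_{u\in Y}F(u,Y\setminus\{u\})=\int\mathbb EF(u,Y)\,\mu(du).$$
- *Marcinkiewicz–Zygmund inequality.* For independent centered variables and $p\ge2$,
$$\Big\|\sum Z_i\Big\|_p\le C\sqrt p\,\Big(\sum\|Z_i\|_p^2\Big)^{1/2}.$$
- *Relative VC bound* [19]. For a class of sets whose VC dimension is bounded in terms of $d$, with probability at least $1-1/n$, every set $\mathcal A$ in the class satisfies
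$$\big|\,|X\cap\mathcal A|-n\mathbb P(\mathcal A)\big|\le C\Big(\sqrt{n\mathbb P(\mathcal A)\log n}+\log n\Big).\tag{12}$$

**Lemma 3.** *Properties 1–3 in the proof of Lemma 2 hold simultaneously with probability at least $1-n^{-6}$.*

*Proof.* There are at most $C\rho^m/w\le Cn^2$ cells and blocks in all. By (3), $kw$ exceeds any prescribed constant multiple of $L$. Each cell count is Poisson with mean of order $kw$. Property 1 follows from a tail bound and a union bound.

For a deterministic point $u$, let
$$\xi^0(u)=\sum_{y\in Y}(sW-\beta\phi)(u,y)-\frac k{\nu_d}\int(sW-\beta\phi)(u,y)\,dy .$$
At points of $Y$, this expression equals $\xi(u)$. For fixed $u$ it is a centered Poisson sum, with jumps at most $2$ and variance at most $4k$. Bernstein's inequality gives
$$\Pr(|\xi^0(u)|>t)\le2\exp\{-t^2/(8k+2t)\}.$$
The expected number of points in the layers is at most $Cn$, so the Mecke formula gives property 2.

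Put $p=12L$. The tail bounds above give $\|\xi^0(u)\|_{2p}\le C\sqrt{kp}$ and $\|N_Q+1\|_{2p}\le Ckw$. For a cell $Q$, let $\Xi_Q=\sum_{u\in Y\cap Q}\xi(u)$. By the Mecke formula, $\mathbb E\Xi_Q=0$. By Hölder's inequality and the Mecke formula,
$$\mathbb E|\Xi_Q|^p\le\frac k{\nu_d}\int_Q\mathbb E\big[(N_Q+1)^{p-1}|\xi^0(u)|^p\big]\,du\le\big(Ckw\sqrt{kp}\big)^p.$$

The variable $\Xi_Q$ depends only on points within distance $1$ of $Q$. The cells of a block can therefore be split into a bounded number of classes, within each of which these variables are independent. For a level-$i$ block, the Marcinkiewicz–Zygmund inequality gives
$$\Big\|\sum_{Q\text{ in the block}}\Xi_Q\Big\|_p\le Cp\,kw\sqrt k\,2^{im/2}.$$
By Markov's inequality, the absolute value of the sum exceeds $e$ times this bound with probability at most $n^{-12}$. By property 1, the block contains at least $ckw2^{im}$ points. Dividing by this count and taking a union bound gives property 3. □
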